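\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{{\rm d}}
\newcommand{\deq}{\triangleq}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\sW}{{\mathsf W}}
\newcommand{\sX}{{\mathsf X}}
\newcommand{\sY}{{\mathsf Y}}

\title{A Direct Proof of Optimality in\\ Bayesian Learning for Dynamic Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dynamic inference, each estimate influences the observations that follow it.
Xu and Guan showed that when the quantities to be estimated depend on an unknown random parameter, dynamic programming over the current observation and the posterior of the parameter yields an optimal learning rule, both offline and online.
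In this work, we give one short proof of both theorems.
We evaluate a strategy with the parameter held fixed, and bound the average of this risk under an arbitrary prior.
The bound follows from a single backward induction, whose step is a change in the order of integration.
It needs no reduction to a Markov decision process, no sufficiency property of the belief, and no prior restriction to Markov strategies.
\end{abstract}

\section{Introduction}
\subsection{Dynamic inference}
An estimate that is acted upon can change what has to be estimated next.
A recommender that guesses a user's taste, for example, alters what the user goes on to do.
\emph{Dynamic inference} \cite{Xu} models this effect over $n$ rounds.
In the $i$th round, a quantity $Y_i$ is estimated as $\wh Y_i$ after an observation $X_i$ is seen, and the distribution of the next observation depends on $(X_i,\wh Y_i)$.
A good estimate must therefore weigh its own loss against its effect on later rounds.

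\subsection{Learning for dynamic inference}
Xu and Guan \cite{XG} let the distribution of $Y_i$ given $X_i$ depend on an unknown random parameter $W$.
An offline learner has a training dataset and never sees the $Y_i$'s, while an online learner sees each $Y_i$ after estimating it.
Their main result \cite[Theorems~3 and~6]{XG} concerns the strategy obtained by dynamic programming over $X_i$ and the posterior of $W$.
In both settings, this strategy minimizes the expected total loss among all history-dependent strategies. It also minimizes the loss-to-go among Markov strategies, from every round, posterior and observation.

We prove this result in full, as Theorem~\ref{th:main}.
The idea is to fix the value $w$ of the parameter first.
The expected remaining loss $R_i(w,h)$ of a strategy after a history $h$ is then given directly by the model, with no inference involved.
We bound $\int\pi(\dd w)R_i(w,h)$ from below for \emph{every} distribution $\pi$, whether or not it is the posterior given the data in $h$.
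This statement reproduces itself under induction, because one application of Bayes' rule turns an average in round $i$ into averages of the same kind in round $i+1$.
The four-line computation in Appendix~\ref{appd:bound} thus gives the lower bound and its attainment, for both settings at once.

\subsection{Relation to existing works}
The proof in \cite{XG} rewrites the loss, identifies a controlled Markov chain, and replaces the estimators one at a time by Markov ones using a form of Blackwell's principle.
It then cites the theory of Markov decision processes (MDPs), and treats the loss-to-go by a further induction.
For the two settings, this takes ten lemmas and four intermediate theorems.
We know of no later proof written for this model.

The result can also be reached through the general reduction of partially observed problems to MDPs on beliefs \cite{Astrom,Rieder,BS}, which is reviewed in \cite[Section~3]{FKZ}.
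The shortest form of this route known to us uses information states \cite[Section~2]{SSSM}; see also \cite[Theorem~6]{CH}. Both accounts are written for finite alphabets.
Applied here, the route has four steps:
1) show that the recursively computed belief is the posterior under every strategy;
2) deduce that, together with the observation and the estimate, it suffices to predict the current loss and the next state;
3) prove that dynamic programming over histories is optimal;
4) show that this program agrees with the one over beliefs.
The last two steps can be merged into a telescoping sum, as in \cite{KL}, but that argument still rests on the first two.
Our proof of optimality omits the first two steps and replaces the last two by one induction.
We do check that the belief is the posterior (Lemma~\ref{lm:post}), but only to express the conclusion in the conditional notation of \cite{XG}.

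The ingredients are classical.
Conditioning on the first observation while letting the prior vary goes back to sequential analysis \cite{ABG}.
The closest precedent is the $\alpha$-vector of Smallwood and Sondik \cite{SS}, or the value of a policy tree in \cite{KLC}, of which $R_i(\cdot,h)$ is the analogue.
In finite models, our change of integration order is the familiar calculation relating the recursion for $\alpha$-vectors to the recursion over beliefs, and similar recursions appear in Bayesian control \cite{HRS}.
What we contribute is to use this calculation as the whole optimality argument, on general spaces and without densities.

\section{Overview of learning for dynamic inference}
\subsection{Problem formulation}
All spaces are standard Borel, and all functions and kernels are measurable.
The parameter $W\in\sW$ has prior $P_W$.
The learner starts with data $D$, whose distribution given $W$ is arbitrary, and the first observation $X_1\in\sX$ is independent of $(W,D)$.
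In the $i$th round, the learner sees $X_i$ and makes an estimate $\wh Y_i\in\wh\sY$.
Given $W$ and all the variables generated so far,
\begin{align}\label{eq:model}
Y_i\sim P_{Y|X,W}(\cdot|X_i,W)
\quad\text{and}\quad
X_{i+1}\sim K_i(\cdot|X_i,\wh Y_i)
\end{align}
are then drawn independently. The kernels $K_i$ are known; the last one, $K_n$, is arbitrary and only serves to keep the notation uniform.
The learner incurs the loss $\ell(X_i,Y_i,\wh Y_i)\in\R$ and receives a \emph{feedback} $O_i$.
The two settings of \cite{XG} are the following.
\begin{itemize}
\item \emph{Offline learning:} $D$ is the training dataset $Z^m$, and $O_i$ is a constant.
\item \emph{Online learning:} $D$ is a constant, and $O_i=Y_i$.
\end{itemize}
In either case, $P_{O|X,W}$ denotes the kernel that generates $O_i$ from $(X_i,W)$.

\begin{definition}\label{def:strategy}
A learned estimation strategy is a sequence of estimators $\psi^n=(\psi_1,\ldots,\psi_n)$, where $\psi_i$ produces $\wh Y_i$ from the available data $(D,X^i,O^{i-1},\wh Y^{i-1})$.
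\end{definition}

Write $L_i\deq\sum_{j=i}^n\ell(X_j,Y_j,\wh Y_j)$, with $L_{n+1}\deq0$.
The learning problem is to minimize the \emph{inference loss} $J(\psi^n)\deq\E[L_1]$ over all such strategies.

\subsection{Belief update}
Let $\Delta$ be the space of probability distributions on $\sW$.
For $\pi\in\Delta$, let $\bar P(\cdot|\pi,x)\deq\int\pi(\dd w)P_{O|X,W}(\cdot|x,w)$.
Bayes' rule for a single feedback is a measurable map $(\pi,x,o)\mapsto f(\pi,x,o)\in\Delta$ such that, for every $(\pi,x)$,
\begin{align}\label{eq:bayes}
\pi(\dd w)\,P_{O|X,W}(\dd o|x,w)=\bar P(\dd o|\pi,x)\,f(\pi,x,o)(\dd w)
\end{align}
as distributions of the pair $(w,o)$.
Offline, $f(\pi,x,o)=\pi$.
Online, if the model has densities $p(o|x,w)$, then $f(\pi,x,o)(\dd w)\propto p(o|x,w)\pi(\dd w)$, as in \cite{XG}.
Without densities, $f$ exists by the disintegration theorem \cite[Proposition~7.27]{BS}: on standard Borel spaces, any probability kernel $\mu(\dd o,\dd w|t)$ factors as its marginal $\mu(\dd o|t)$ times a probability kernel $\nu(\dd w|t,o)$.

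Define the \emph{beliefs} $\pi_i$ and the \emph{histories} $H_i$ by
\begin{align}
\pi_1&\deq\PP[W\in\cdot|D], & \pi_{i+1}&\deq f(\pi_i,X_i,O_i), \label{eq:belief}\\
H_1&\deq(D,\pi_1,X_1), & H_{i+1}&\deq(H_i,\wh Y_i,O_i,\pi_{i+1},X_{i+1}). \label{eq:history}
\end{align}
The beliefs are computed from the available data, so the strategies of Definition~\ref{def:strategy} are exactly those of the form $\wh Y_i=\psi_i(H_i)$.
We let a history $h$ range over the full product space of its coordinates, and regard $\psi_i$ as a function on that space.
In particular, the last two coordinates $(\pi,x)$ of $h$ can be any point of $\Delta\times\sX$, regardless of the earlier ones.
An estimator is \emph{Markov} if it depends only on these two coordinates, and a strategy is Markov if all its estimators are.

\section{Bayesian offline and online learning for dynamic inference}
\subsection{Risk reformulation}
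\subsubsection{Equivalent expression of inference loss}
Fix a strategy $\psi^n$.
For any $w$ and any history $h$ of the $i$th round, we can set $W=w$ and $H_i=h$, and run the remaining rounds by the update rules in \eqref{eq:model}, \eqref{eq:belief} and \eqref{eq:history}.
Let the \emph{risk} $R_i(w,h)$ be the expectation of $L_i$ in this run. By construction, $R_i(W,H_i)=\E[L_i|W,H_i]$.
For $h$ ending in $(\pi,x)$, define
\begin{align}\label{eq:V}
V_i(h;\psi^n)\deq\int\pi(\dd w)R_i(w,h),
\end{align}
the expectation of $L_i$ in the run from $h$ when the parameter is drawn from $\pi$.
As $X_1$ is independent of $(W,D)$, the distribution of $W$ given $H_1$ is $\pi_1$. Hence
\begin{align}\label{eq:J}
J(\psi^n)=\E[R_1(W,H_1)]=\E[V_1(H_1;\psi^n)].
\end{align}

\subsubsection{The belief as a posterior}
The following lemma, proved in Appendix~\ref{appd:post}, matches our definitions with those of \cite{XG}.

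\begin{lemma}\label{lm:post}
Under any strategy and given $H_i$, the parameter $W$ has distribution $\pi_i$, and $(O_i,X_{i+1})$ has distribution $\bar P(\dd o|\pi_i,X_i)K_i(\dd x'|X_i,\wh Y_i)$.
Consequently, $\E[L_i|H_i]=V_i(H_i;\psi^n)$.
\end{lemma}

Offline, every $\pi_i$ equals $\PP[W\in\cdot|Z^m]$, which is called $\pi_m$ in \cite{XG}.
Online, $\pi_i$ is a function of $(X^{i-1},Y^{i-1})$, which is part of $H_i$. The lemma therefore gives $\pi_i=\PP[W\in\cdot|X^{i-1},Y^{i-1}]$, which is the definition used there.

\subsection{Solution via dynamic programming}
\subsubsection{Optimal learned estimation strategy}
Let
\begin{align}\label{eq:tl}
\tilde\ell(\pi,x,\hat y)\deq\int\pi(\dd w)\int P_{Y|X,W}(\dd y|x,w)\,\ell(x,y,\hat y).
\end{align}
Starting from $V^*_{n+1}\deq0$, define for $i=n,\ldots,1$
\begin{align}
Q^*_i(\pi,x,\hat y)&\deq\tilde\ell(\pi,x,\hat y)+\int\bar P(\dd o|\pi,x)\int K_i(\dd x'|x,\hat y)\,V^*_{i+1}\big(f(\pi,x,o),x'\big), \label{eq:Q}\\
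V^*_i(\pi,x)&\deq\min_{\hat y\in\wh\sY}Q^*_i(\pi,x,\hat y), \label{eq:Vstar}
\end{align}
and let $\psi^*_i(\pi,x)$ be a minimizer in \eqref{eq:Vstar}.
These are the recursions of \cite{XG}.
Offline, the second term of \eqref{eq:Q} is $\int K_i(\dd x'|x,\hat y)V^*_{i+1}(\pi,x')$.
Online, it is $\E[V^*_{i+1}(\pi_{i+1},X_{i+1})|\pi_i=\pi,X_i=x,\wh Y_i=\hat y]$ by Lemma~\ref{lm:post}.

As is implicit in \cite{XG}, we assume that the objects in the statements are defined.
That is, the minimizers $\psi^*_i$ exist and are measurable, the integrals in \eqref{eq:tl} and \eqref{eq:Q} converge absolutely, and any expected loss about which a claim is made exists in $[-\infty,\infty]$.
If $\ell$ is bounded below, only the first condition is needed, and the value $+\infty$ is allowed throughout.
The measurability of $V^*_i$ follows recursively from that of $\psi^*_i$.

\subsubsection{Minimum inference loss and loss-to-go}
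The key step is a pointwise bound on the averaged risk. Its proof, in Appendix~\ref{appd:bound}, does not use Lemma~\ref{lm:post}.

\begin{theorem}\label{th:bound}
For any strategy $\psi^n$, any $i$, and any history $h$ of the $i$th round ending in $(\pi,x)$,
\begin{align}\label{eq:bound}
V_i(h;\psi^n)\ge V^*_i(\pi,x),
\end{align}
with equality if $\psi_j=\psi^*_j$ for all $j\ge i$.
\end{theorem}

For a Markov strategy, the estimates, observations and losses in the run from $h$ are generated using only $w$ and the last two coordinates $(\pi,x)$ of $h$.
We may then write $V_i(\pi,x;\psi^n)$ for $V_i(h;\psi^n)$, and Lemma~\ref{lm:post} with the tower property gives
\begin{align}\label{eq:ltg}
V_i(\pi,x;\psi^n)=\E[L_i|\pi_i=\pi,X_i=x].
\end{align}
This is the \emph{loss-to-go} of \cite{XG}.
The right side of \eqref{eq:ltg} is determined only almost everywhere, so a claim about every $(\pi,x)$ needs a specified version.
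We use the left side, which by \eqref{eq:step2} below obeys the one-step recursion used in \cite{XG} for the loss-to-go.
We can now state the main result, which is deduced from Theorem~\ref{th:bound} in Appendix~\ref{appd:main}.

\begin{theorem}[Theorems 3 and 6 of \cite{XG}]\label{th:main}
In both offline and online learning, $(\psi^*_1,\ldots,\psi^*_n)$ minimizes the inference loss over all learned estimation strategies.
Moreover, the loss-to-go of any Markov strategy $\psi^n$ satisfies
\begin{align}\label{eq:main}
V_i(\pi,x;\psi^n)\ge V^*_i(\pi,x)
\end{align}
for all $\pi\in\Delta$, $x\in\sX$ and $i=1,\ldots,n$, with equality if $\psi_j=\psi^*_j$ for all $j\ge i$.
\end{theorem}

The distribution of $H_i$ does not depend on $(\psi_i,\ldots,\psi_n)$. Averaging \eqref{eq:bound} over it and using Lemma~\ref{lm:post}, we also obtain the minimum expected loss from any round onward.

\begin{corollary}
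In both settings, for any $i$ and any fixed $(\psi_1,\ldots,\psi_{i-1})$,
\begin{align}
\min_{\psi_i,\ldots,\psi_n}\E[L_i]=\E[V^*_i(\pi_i,X_i)],
\end{align}
and $(\psi^*_i,\ldots,\psi^*_n)$ is a minimizer.
\end{corollary}

\appendix

\section{Proof of Lemma~\ref{lm:post}}\label{appd:post}
We saw before \eqref{eq:J} that $W$ has distribution $\pi_1$ given $H_1$.
Suppose it has distribution $\pi_i$ given $H_i$.
By \eqref{eq:model} and \eqref{eq:bayes}, the distribution of $(W,O_i,X_{i+1})$ given $H_i$ is
\begin{align*}
&\pi_i(\dd w)\,P_{O|X,W}(\dd o|X_i,w)\,K_i(\dd x'|X_i,\wh Y_i)\\
&\qquad=\bar P(\dd o|\pi_i,X_i)\,K_i(\dd x'|X_i,\wh Y_i)\,f(\pi_i,X_i,o)(\dd w).
\end{align*}
The first two factors on the right give the distribution of $(O_i,X_{i+1})$.
The last shows that $W$ has distribution $\pi_{i+1}$ given $(H_i,O_i,X_{i+1})$, or equivalently given $H_{i+1}$.
Finally, $\E[L_i|H_i]=\E[R_i(W,H_i)|H_i]=\int\pi_i(\dd w)R_i(w,H_i)$. \qed

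\section{Proof of Theorem~\ref{th:bound}}\label{appd:bound}
We use backward induction on $i$. For $i=n+1$, both sides of \eqref{eq:bound} are zero.
Let $i\le n$, let $h$ end in $(\pi,x)$, and put $\hat y=\psi_i(h)$.
After feedback $o$ and observation $x'$, the belief is $\pi'=f(\pi,x,o)$ and the history is $h'=(h,\hat y,o,\pi',x')$. Then
\begin{align}
V_i(h;\psi^n)
&=\tilde\ell(\pi,x,\hat y)+\int\pi(\dd w)\int P_{O|X,W}(\dd o|x,w)\int K_i(\dd x'|x,\hat y)\,R_{i+1}(w,h') \label{eq:step1}\\
&=\tilde\ell(\pi,x,\hat y)+\int\bar P(\dd o|\pi,x)\int K_i(\dd x'|x,\hat y)\int\pi'(\dd w)\,R_{i+1}(w,h') \label{eq:step2}\\
&\ge\tilde\ell(\pi,x,\hat y)+\int\bar P(\dd o|\pi,x)\int K_i(\dd x'|x,\hat y)\,V^*_{i+1}(\pi',x') \label{eq:step3}\\
&=Q^*_i(\pi,x,\hat y)\ \ge\ V^*_i(\pi,x), \label{eq:step4}
\end{align}
where \eqref{eq:step1} separates the $i$th round from the later ones;
\eqref{eq:step2} uses \eqref{eq:bayes} and the fact that $K_i$ does not involve $w$;
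and \eqref{eq:step3} is the inductive assumption, since the innermost integral in \eqref{eq:step2} is $V_{i+1}(h';\psi^n)$.
If $\psi_j=\psi^*_j$ for all $j\ge i$, then equality holds in \eqref{eq:step3} by induction, and in \eqref{eq:step4} because $\hat y=\psi^*_i(\pi,x)$.

When $\ell$ is bounded below, \eqref{eq:step1} and \eqref{eq:step2} are justified by Tonelli's theorem.
Otherwise, the loss of the $i$th round is integrable by the assumption on \eqref{eq:tl}, so $L_{i+1}$ has an expectation whenever $L_i$ does.
We then apply Tonelli's theorem to the positive and negative parts of $L_{i+1}$ separately.
One of the two resulting integrals is finite, so they can be subtracted, and $V_{i+1}(h';\psi^n)$ exists for almost every $(o,x')$. This is all that \eqref{eq:step3} requires. \qed

\section{Proof of Theorem~\ref{th:main}}\label{appd:main}
The distribution of $H_1$ is the same under all strategies. By \eqref{eq:J} and Theorem~\ref{th:bound} with $i=1$, any strategy $\psi^n$ therefore satisfies
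\begin{align*}
J(\psi^n)=\E[V_1(H_1;\psi^n)]\ge\E[V^*_1(\pi_1,X_1)]=J(\psi^*_1,\ldots,\psi^*_n).
\end{align*}
For a Markov strategy, \eqref{eq:main} and its equality condition are Theorem~\ref{th:bound} applied to any history ending in $(\pi,x)$. \qed

\end{document}
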